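# The Price of Positive Weights and Additive Factor Shares in Additive Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a similarity matrix is well described by $m$ additive clusters. We ask how many factors an efficient algorithm needs to describe it. Under the planted clique hypothesis, no polynomial-time algorithm can always explain 1% of the variance with $m^{2-\varepsilon}$ positively weighted clusters, even when $m$ such clusters explain 99%. For weights of either sign, we consider solutions whose factor variances sum to at most a constant multiple of the total variance, and matrices that are exactly such a sum of $m$ clusters. Unless NP has quasi-polynomial algorithms, no efficient method can always explain 1% with $m\exp(\log^{1-\varepsilon}m)$ clusters. If rectangular blocks are admitted as factors, a sequential method explains 99% with $O(m\log^2m)$ of them, and under the same assumption the exponent 2 is best possible. On any $N\times N$ matrix, this method comes within $\varepsilon$ of the best $m$-cluster fit with $O(\varepsilon^{-1}m\log^2N)$ signed blocks.

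**Keywords:** Additive clustering; Qualitative factor analysis; Factor shares; Positive weights; Hardness of approximation.

## Introduction

In the additive clustering (ADCLUS) model of Shepard and Arabie (1979), the similarity of two units is a constant plus the total weight of the clusters containing both. Mirkin (1987) fitted it by qualitative factor analysis (QFA), which extracts one Boolean factor at a time from the residual similarities. He named four difficulties: the number of clusters, the starting solution, local minima, and positivity of the weights. He proved that the residuals tend to zero and that the variance splits into shares of the separate factors. He also noted that his convergence proof needs negative weights.

These results do not compare the number of extracted factors with the number in the best solution. The purpose of this article is to make that comparison for efficient algorithms in general. There are three findings.

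1. **Positive weights.** Assume the planted clique hypothesis. Even if $m$ positively weighted clusters explain almost all the variance, no polynomial-time algorithm can always find $m^{2-\varepsilon}$ such clusters that explain a fixed share (Theorem 2). The method and the additive constant are unrestricted.
2. **Additive shares.** Allow both signs, but require the factor variances to sum to at most a constant multiple of the total variance. Mirkin's methods QFA-0 and QFA-1 have this property however their clusters are chosen. Unless NP has quasi-polynomial algorithms, no efficient method can always explain a fixed share with $m\exp(\log^{1-\varepsilon}m)$ clusters, even if the matrix is *exactly* such a sum of $m$ clusters (Theorem 3).
3. **Blocks.** With signed rectangular blocks as factors, a sequential method explains almost all the variance of those matrices with $O(m\log^2m)$ factors, and it keeps the bound on factor variances (Theorem 1). Under the same assumption and requirement, the exponent 2 cannot be lowered (Theorem 3).

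Hansen, Jaumard, and Meyer (2000) solved a single QFA step exactly for small matrices. Bhaskara, Charikar, Manokaran, and Vijayaraghavan (2012) studied a ratio problem close to that step. They excluded an approximation scheme if P $\ne$ NP, and constant factors under further conjectures. Hardness of one step on arbitrary matrices says nothing about data that fit the model, which is our concern. For such data, Kueng and Tropp (2019) recover $O(\sqrt N)$ noise-free clusters under an independence condition, and the method of Slawski, Hein, and Lutsik (2013) takes time exponential in $m$. Block factors go back to Frieze and Kannan (1999).

The paper has seven parts. Part 1 fixes the model. Parts 2 and 3 describe and analyze the block method. Part 4 treats positive weights. Part 5 states the lower bounds for exactly representable matrices, and Parts 6 and 7 prove them. Borrowed techniques are credited where they are used.

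## 1. Additive Clustering Models and Factor Shares

There are $N\ge3$ units. Similarity matrices are symmetric, and their diagonals are ignored and set to zero. Write $(A,B)=\sum_{i\ne j}a_{ij}b_{ij}$ and $\|A\|^2=(A,A)$, and let $\|A\|_{op}$ be the spectral norm. Let $U$ have all off-diagonal entries equal to 1. The *centered* matrix $\tilde B$ is $B$ minus its off-diagonal mean times $U$. Every model has an additive constant, so the data matrix $A$ is taken to be centered and nonzero. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

A *cluster* $S$ has the Boolean matrix $R^S$ of the relation $S\times S$. A *block* is a pair of disjoint nonempty sets $P,Q$, with the Boolean matrix

$$R^{P,Q}=R^{P\cup Q}-R^P-R^Q .$$

Thus a block is a three-class macrostructure in Mirkin's sense, and also a signed sum of three clusters. A *factor* is a cluster or a block. A *model* with $m$ factors is

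$$F=\mu U+\sum_{t=1}^m\lambda_tR^t .$$

It *explains* the share $1-\|A-F\|^2/\|A\|^2$. It is *positive* if all factors are clusters and all $\lambda_t\ge0$, with $\mu$ arbitrary. This is the ADCLUS model.

Up to normalization, the factor variance of $R^t$ is $\lambda_t^2\|\tilde R^t\|^2$. We call

$$\sum_t\lambda_t^2\|\tilde R^t\|^2\big/\|A\|^2$$

the *inflation* of the model. A large inflation means that the factors largely cancel. A step of QFA-0 or QFA-1 lowers the residual sum of squares by at least the variance of the new factor. Hence these methods always return models of inflation at most 1.

The *share* of a single factor $R$ is $(A,R)^2/(\|A\|^2\|\tilde R\|^2)$, taken to be 0 if $\tilde R=0$.

**Lemma 1** *If all the $T$ factors of a model of inflation at most $K$ have share at most $w$, then the model explains at most $2\sqrt{KTw}$.*

*Proof* By the Cauchy–Schwarz inequality,
$$\|A\|^2-\|A-F\|^2\le2(A,F)\le2\sqrt w\,\|A\|\sum_t|\lambda_t|\,\|\tilde R^t\|\le2\sqrt{KTw}\,\|A\|^2.$$
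Q.E.D.

A Boolean matrix with a proportion $\pi$ of ones has $\|\tilde R\|^2=(1-\pi)\|R\|^2$. For $s=|S|\ge2$ this gives

$$\frac{s^2(N-s)}{2N}\le\|\tilde R^S\|^2\le s^2,\qquad \tfrac12|P||Q|\le\|\tilde R^{P,Q}\|^2\le2|P||Q|. \tag{1}$$

The *ratio* of two nonempty sets $P,Q$ is $|1_P^\top A1_Q|/\sqrt{|P||Q|}$. Let $\beta(A)$ be the largest ratio of a block.

**Lemma 2** *From any two sets one can find in polynomial time a block with at least half their ratio. If $A$ is centered, every factor $R$ satisfies $|(A,R)|\le9\beta(A)\|\tilde R\|$.*

*Proof* Choose a random set $X$ by pairwise independent fair coins, using a sample space of size $O(N)$. The mean of $1_{P\cap X}^\top A1_{Q\setminus X}$ is $\frac14 1_P^\top A1_Q$. The mean of $\sqrt{|P\cap X||Q\setminus X|}$ is at most $\frac12\sqrt{|P||Q|}$. Some outcome therefore has at least half the ratio. In particular, every ratio is at most $2\beta$.

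For blocks, and for clusters with $s\le N/2$, the second assertion now follows from (1). For $s>N/2$, let $Q$ be the complement of $S$. Since $(A,U)=0$,
$$|(A,R^S)|=|1_Q^\top A1+1_S^\top A1_Q|\le3\beta\sqrt{N|Q|},$$
while $\|\tilde R^S\|^2\ge N|Q|/8$. Q.E.D.

## 2. Qualitative Factor Analysis with Blocks: QFA-B

Rounding singular vectors to their level sets loses a logarithmic factor (Bollobás and Nikiforov 2004; Bilu and Linial 2006; Lev 2015). We first sort the units, so that the loss can be bounded independently of $N$.

*The BLOCK algorithm.* Order the units by the Euclidean norms $\rho_i$ of their rows. For every two intervals $I,J$ of this order with $A_{IJ}\neq0$, do the following.

1. Put $\sigma=\|A_{IJ}\|_{op}$. By the power method, find a unit vector $y_0$ with $\|A_{IJ}y_0\|\ge\sigma/2$.
2. Let $x$ be the unit vector along $A_{IJ}y_0$, and $y$ the unit vector along $A_{IJ}^\top x$.
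3. Take every set $P$ of the form $\{i:x_i>u\}$ or $\{i:x_i<-u\}$ with $u\ge0$, and every such set $Q$ for $y$. Turn each pair into a block by Lemma 2.

Return the block with the largest ratio.

**Lemma 3** *The block returned has ratio at least*
$$c\,\max\left\{\frac{\|A\|_{op}}{\log N},\ \frac{\beta(A)}{\log(2\|A\|/\beta(A))}\right\}.$$

*Proof* Let $\|A\|=1$, so that $\sum\rho_i^2=1$. By construction,
$$x^\top Ay\ge\sigma/2,\qquad |x_i|\le2\rho_i/\sigma,\qquad |y_j|\le2\rho_j/\sigma .$$

Suppose that $\|x\|_\infty\sqrt{|I|}$ and $\|y\|_\infty\sqrt{|J|}$ are at most $Z$. Let $n(u)$ count the entries with $|x_i|>u$, so that $\int_0^\infty2u\,n(u)\,du=1$. Split the range of integration at $|I|^{-1/2}$ and apply the Cauchy–Schwarz inequality to the upper part:
$$\int_0^\infty\sqrt{n(u)}\,du\le1+\sqrt{\tfrac12\log Z}.$$
Now $x=\int_0^\infty(1_{\{x>u\}}-1_{\{x<-u\}})\,du$, and the same holds for $y$. Hence some pair of level sets has ratio at least $c\sigma/(1+\log Z)$. Taking all the units for $I$ and $J$, with $Z=\sqrt N$, proves the first bound.

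For the second bound, let the block $P,Q$ attain $\beta=\beta(A)$, with sizes $s,t$. Put
$$I=\{i:\ \beta/(8\sqrt s)\le\rho_i\le8/(\beta\sqrt s)\},$$
and define $J$ in the same way with $t$. Removing $i$ from $P$ changes $1_P^\top A1_Q$ by at most $\rho_i\sqrt t$. The $\rho_i$ of the members of $P$ below the range sum to at most $\beta\sqrt s/8$. So do those above the range, because $\sum\rho_i^2=1$.

Intersecting $P$ with $I$, and then $Q$ with $J$, therefore loses at most half of the sum. Thus $\sigma\ge\beta/2$. Also $|I|\le64s/\beta^2$ and $\|x\|_\infty\le32/(\beta^2\sqrt s)$, and likewise for $y$. We may take $Z=256/\beta^3$. Q.E.D.

*The QFA-B method.* Begin with $F^0=0$. At each step, apply BLOCK to the residual matrix $A^t=A-F^t$, obtaining $R$, and put
$$\lambda=(A^t,R)/\|\tilde R\|^2,\qquad F^{t+1}=\xi\,(F^t+\lambda\tilde R),$$
where $\xi\in[0,1]$ minimizes $\|A-F^{t+1}\|$. Stop if the residual vanishes.

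This is a QFA-1 step followed by a common shrinking of all weights, as in the rescaled greedy algorithm of Petrova (2016). A step takes polynomially many arithmetic operations.

## 3. Properties of the QFA-B Method

**Theorem 1** *The models $F^T$ have inflation at most 1. Let $0<\varepsilon<1$. The share explained by $F^T$ is at least the share explained by a model $B$, minus $\varepsilon$, in each of these cases:*

*(a) $B$ has $m$ clusters with arbitrary real weights, and $T\ge C\varepsilon^{-1}m\log^2N$;*

*(b) $B$ has $m$ factors and inflation at most $K$, where $K\ge1$, and $T\ge C\varepsilon^{-1}Km\log^2(2Km/\varepsilon)$.*

*Proof* Adding $\lambda\tilde R$ lowers the residual sum of squares by $\lambda^2\|\tilde R\|^2$. Shrinking increases neither that sum nor any factor variance. This proves the first assertion. By (1), the decrease at each step is at least twice the squared ratio of the block.

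We follow the argument of Barron, Cohen, Dahmen, and DeVore (2008). We may assume that $\|A\|=1$, that $B$ is centered, and that $\|A-B\|\le1$. Put $e_t=\|A^t\|^2-\|A-B\|^2$, a nonincreasing sequence. The choice of $\xi$ ensures $(A^t,F^t)\ge0$. Hence
$$\|A^t\|^2\le(A^t,A)\le(A^t,B)+\tfrac12\|A^t\|^2+\tfrac12\|A-B\|^2,$$
that is,
$$e_t\le2(A^t,B). \tag{2}$$

In case (a), there is a diagonal matrix $D$ such that $B+D$ has rank at most $m+1$. Obtain $D_0$ from $D$ by deleting its $m+1$ entries of largest absolute value. The Eckart–Young theorem, applied to $D$, shows that $D_0$ has Frobenius norm at most $\|B\|\le2$. Thus $B+D_0$ has rank at most $2(m+1)$ and Frobenius norm at most $2\sqrt2$. Since $A^t$ has zero diagonal,
$$(A^t,B)\le4\sqrt{m+1}\,\|A^t\|_{op}.$$

In case (b), Lemma 2 gives $(A^t,B)\le9\sqrt{Km}\,\beta(A^t)$.

By (2) and Lemma 3, as long as $e_t\ge\varepsilon$ we have $e_{t+1}\le e_t-c\,e_t^2/M$. Here $M=m\log^2N$ in case (a), and $M=Km\log^2(2Km/\varepsilon)$ in case (b). So $1/e_t$ grows by at least $c/M$ per step until $e_t<\varepsilon$. Q.E.D.

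Rounding the weights to polynomially many digits after each step perturbs these inequalities negligibly. The method therefore also runs in polynomial time on rational data, with inflation at most 2.

## 4. Positive Weights

Case (a) of Theorem 1 covers every ADCLUS model. The solution it provides, written in clusters, has negative weights. We now show that this cannot be avoided.

We use the *planted clique hypothesis* in the following standard form (see Brennan and Bresler 2020). Fix $p\in(0,1)$ and $\delta\in(0,1/2)$. No randomized polynomial-time test distinguishes, with advantage bounded away from zero, the random graph $G(n,p)$ from the same graph with a clique added on $\lceil n^{1/2-\delta}\rceil$ random vertices.

**Theorem 2** *Assume the planted clique hypothesis, and fix $0<\varepsilon<1$. No randomized polynomial-time algorithm has the following property. Whenever it is given $A$ and $m$ such that some positive model with $m$ clusters explains at least $1-\varepsilon$, it returns, with probability at least $2/3$, a positive model with at most $m^{2-\varepsilon}$ clusters that explains at least $\varepsilon$.*

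The proof hides the unknown clique among many known ones, a symmetry argument familiar from hardness amplification. The resulting graphs are noisy random intersection graphs, for which Göbel, Ruff, and Schiller (2025) give recovery algorithms when the cliques are larger.

*Proof* Suppose that such an algorithm exists. Let $\eta>0$ be a constant, sufficiently small in terms of $\varepsilon$, and let $n$ be large. Put
$$p=\eta^2,\qquad k=\lceil n^{1/2-\varepsilon/4}\rceil,\qquad \pi=\frac{k(k-1)}{n(n-1)},\qquad m=\lfloor\eta/\pi\rfloor .$$
Then $m^{2-\varepsilon}\le n^{2-\varepsilon^2/2}$. We identify graphs with their adjacency matrices.

**The test.** Let $G$ be the given graph, on a set $V$ of $n$ vertices. Draw independent random $k$-sets $Z_2,\dots,Z_m$. Let $H$ be the union of $G$ and the cliques on these sets, with isolated units added to make $N=n^{12}$. Run the algorithm on $A=\tilde H$ and $m$, stopping it at its time bound.

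Call a set $S\subseteq V$ *large* if $s=|S|\ge\log^5n$. Accept if some returned cluster meets $V$ in a large set $S$ with
$$\|(G-pU)_{SS}\|_{op}>\sqrt s\,\log^{3/4}n .$$

Let $G_0$ have distribution $G(n,p)$. By Hoeffding's inequality and a net argument, the probability that $\|(G_0-pU)_{SS}\|_{op}>u$ is at most $2\cdot9^se^{-cu^2}$. So, with probability $1-o(1)$,
$$\|(G_0-pU)_{SS}\|_{op}\le C\sqrt{s\log n}\qquad\text{for all }S. \tag{3}$$
Hence the test accepts $G_0$ with probability $o(1)$.

Now let $G$ be $G_0$ with a clique added on $Z_1$. Say that $Z_t$ is *caught* if some returned cluster meets $V$ in a large set $S$ with $|S\cap Z_t|>\sqrt s\log n$. If $Z_1$ is caught, the test accepts. Since $H$ is a symmetric function of $Z_1,\dots,Z_m$, all these sets have the same probability of being caught. It suffices to show that, with probability at least $1/2$, a fixed fraction of them is caught.

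**The data fit the model.** Put $B=\sum_tR^{Z_t}$. Each entry of $B$ on $V$ is binomial with mean at most $\eta$. By Markov's inequality, with probability at least $0.9$,
$$\sum_{i\ne j}\big[(G_0)_{ij}+b_{ij}(b_{ij}-1)\big]\le20\eta^2n^2. \tag{4}$$
The left side bounds $\|H-B\|^2$, and $\sum b_{ij}=(1-o(1))\eta n^2$. It follows that
$$\eta n^2/2\le\|H\|^2\le2\eta n^2,\qquad \|A\|=(1-o(1))\|H\|.$$
So $B$, with a constant, explains $1-O(\eta)\ge1-\varepsilon$.

**Small intersections contribute little.** Fix a large $S$, and put
$$X_t=|S\cap Z_t|,\qquad Y_t=X_t(X_t-1)\,1\{X_t\le\sqrt s\log n\}.$$
Let $\alpha=\min\{1,n/(sk)\}$ and $\theta=\alpha/(\sqrt s\log n)$, so that $\theta Y_t\le\alpha X_t$. Condition on two given members of $S$ lying in $Z_t$, and use Hoeffding's (1963) comparison of sampling with and without replacement. This gives
$$\mathbb E\,X_t(X_t-1)e^{\alpha X_t}\le s^2\pi\,e^{2\alpha}\exp\big((e^\alpha-1)sk/n\big)\le e^4s^2\pi .$$
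Therefore $\mathbb E\,e^{\theta Y_t}\le1+\theta e^4s^2\pi$, and
$$\Pr\Big(\sum_tY_t>60\eta s^2\Big)\le e^{-5\eta\theta s^2}.$$
Since $\alpha\sqrt s\ge\min\{\sqrt s,\sqrt n/k\}\ge\log^{5/2}n$, we have $\theta s^2\ge s\log^{3/2}n$. There are at most $n^s$ sets of size $s$. Also, (3) gives $(G_0,R^S)\le\eta s^2$. Thus, with probability $1-o(1)$,
$$(G_0,R^S)+\sum_tY_t\le62\eta\,s(s-1)\qquad\text{for all large }S. \tag{5}$$

With probability at least $1/2$, both (4) and (5) hold and the algorithm succeeds. Assume this from now on. Restoring the mean of $H$, we obtain a positive model $F=\mu U+\sum_{j=1}^T\lambda_jR^{S_j}$ with $\|H-F\|^2\le(1-\varepsilon)\|H\|^2$. Hence
$$\|F\|\le2\|H\|\le2n,\qquad (H,F)\ge\varepsilon\|H\|^2/2 .$$

**The constant does not help.** Choose at random a set $O$ of $M=T+2\le n^2$ added units. The sum of $f_{io}^2$ over $o\in O$ and $i\ne o$ has mean at most $M\|F\|^2/(N-n)$. So for some $O$ all these entries have absolute value at most $\tau=3n^{-4}$.

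Define $f_{oo}=\mu+\sum_{j:\,o\in S_j}\lambda_j$. With this diagonal, the matrix $(f_{oo'})$ on $O$ has rank at most $T+1$, so it is singular. By Gershgorin's theorem, $|f_{oo}|\le M\tau$ for some $o\in O$. For $i\in V$, the clusters containing $o$ but not $i$ have total weight $f_{oo}-f_{io}\le(M+1)\tau$.

Let $F_+$ be the sum of $\lambda_jR^{S_j\cap V}$ over the clusters not containing $o$. On $V$, the entries of $F$ and $F_+$ differ by at most $(3M+2)\tau=O(n^{-2})$. Consequently $\|F_+\|\le3\|H\|$ and $(H,F_+)\ge\varepsilon\|H\|^2/3$, and so
$$(H,F_+)/\|F_+\|\ge\varepsilon\sqrt\eta\,n/13. \tag{6}$$

**Many sets are caught.** Let $\varphi$ be the fraction caught, and let $B_*$ be the sum of $R^{Z_t}$ over the caught sets. By (4),
$$\|B_*\|^2\le\varphi\eta n^2+20\eta^2n^2 .$$

Positivity gives $\sum\lambda_j^2\|R^{S_j\cap V}\|^2\le\|F_+\|^2$, where the sum runs over the clusters of $F_+$. A set $S$ that is not large has $(H,R^S)\le\|R^S\|\log^5n$. Such clusters therefore contribute to $(H,F_+)$ at most $\sqrt T\,\|F_+\|\log^5n=o(n)\|F_+\|$.

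For a large cluster $S$ of $F_+$, inequality (5) gives $(H,R^S)\le(62\eta R^V+B_*,\,R^S)$. Summing with the nonnegative weights, we find
$$(H,F_+)/\|F_+\|\le o(n)+67\eta n+\sqrt{\varphi\eta}\,n .$$
If $67\sqrt\eta\le\varepsilon/40$, comparison with (6) gives $\varphi\ge(\varepsilon/20)^2$. The test thus has advantage bounded away from zero, contrary to the hypothesis. Q.E.D.

## 5. Matrices with an Exact Representation

We return to weights of either sign. The following bounds need only worst-case assumptions, and they hold for noise-free data.

**Theorem 3** *Fix $0<\varepsilon<1$ and $K\ge1$. Consider inputs $(A,m)$ in which $A$ is exactly a model with $m$ clusters and inflation at most 2. Consider deterministic algorithms that return, for every such input, a model of inflation at most $K$ explaining at least $\varepsilon$. Unless all problems in NP are solvable in quasi-polynomial time, no such algorithm running in quasi-polynomial time can always use*

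*(a) at most $m\exp(\log^{1-\varepsilon}m)$ factors, all of them clusters, or*

*(b) at most $m\log^{2-\varepsilon}m$ factors, clusters or blocks.*

*Unless P $=$ NP, no such algorithm running in polynomial time can always use $O(m)$ factors.*

Statement (a) applies to QFA-0 and QFA-1 with any efficient rule for choosing clusters. Statement (b) matches case (b) of Theorem 1. Both follow from one reduction.

**Theorem 4** *Given a 3-CNF formula of length $n_0$ and an integer $k\ge C$, one can construct in time $n_0^{O(k)}$ an integer $m=n_0^{O(k)}$ and centered matrices $A_1,A_2$ with these properties.*

*If the formula is satisfiable, each matrix is exactly a model with $m$ clusters and inflation at most 2.*

*If it is not, every cluster has share at most $Ce^{-ck}/m$ in $A_1$, and every factor has share at most $C/(k^2m)$ in $A_2$.*

*Proof of Theorem 3* Take $k=\lceil(\log n_0)^{2/\varepsilon}\rceil$. Since $\log m=O(k\log n_0)$, we have $\log^{1-\varepsilon}m=o(k)$ and $\log^{2-\varepsilon}m=o(k^2)$. Run the algorithm, up to its time bound, on $A_1$ in case (a) or on $A_2$ in case (b), and check its output.

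For a satisfiable formula it returns a model as specified. For a long unsatisfiable formula no such model exists, by Lemma 1. This decides satisfiability in quasi-polynomial time. For the last assertion, use $A_2$ with a large constant $k$. Q.E.D.

The reduction must write down a sum of clusters without knowing them. We shall build a subspace that has a special orthogonal basis when the formula is satisfiable. The projector onto the subspace can be computed without that basis.

## 6. A Subspace Associated with a Graph

We use two published results.

First, a formula can be transformed in polynomial time into a graph $G$ of bounded degree, on $n$ vertices, as follows (Petrank 1994). If the formula is satisfiable, $G$ is 3-colorable. Otherwise every 3-coloring leaves at least $cn$ edges monochromatic. We call these the *colorable* and *uncolorable* cases. After adding isolated vertices, $n$ is a power of 2.

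Second, one can construct in polynomial time an expander $\Gamma$ of bounded degree on the same vertices (see Hoory, Linial, and Wigderson 2006). For all real $\alpha_v$ with mean $\bar\alpha$, it satisfies
$$\sum_{vw\in\Gamma}(\alpha_v-\alpha_w)^2\ge c\sum_v(\alpha_v-\bar\alpha)^2 .$$

Let $y$ assign a vector $y_v\in\mathbb R^3$ to each vertex, with one coordinate for each color. Define $\Phi y$ as the list of the following short vectors, which we call *cells*.

1. For each vertex $v$, the cell $y_v$.
2. For each edge $vw$ of $G$ and each color $a$, the cell $(y_{va},y_{wa})$.
3. For each edge $vw$ of $\Gamma$, and each $\phi$ among $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$, the cell
$$\tfrac12\big(\phi^\top y_v+\phi^\top y_w,\ \phi^\top y_v-\phi^\top y_w\big).$$
4. Some copies of the one-entry cells $(y_{va})$.

Since $\sum\phi\phi^\top=4I$, the cells of the first three kinds have total squared norm
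$$\sum_v(1+\deg_Gv+2\deg_\Gamma v)\|y_v\|^2 .$$
Choose the copies in item 4 so that $\|\Phi y\|^2=d\|y\|^2$ for a constant $d$. Pad all cells with zeros to length 4.

Then $\Pi=\Phi\Phi^\top/d$ is the orthogonal projector onto a subspace $W$ of dimension $3n$. Its entries link two cells only if they involve a common vertex. So each cell is linked to at most a constant number $\Delta$ of cells.

Call a vector *simple* if its entries are $0,\pm1$ and each cell has at most one nonzero entry. For any vector $f$ with cells $f_u$, put
$$D(f)^2=\sum_u\big(\|f_u\|^2-\max_af_{ua}^2\big).$$
Thus $D(f)$ is the distance from $f$ to the set of vectors with at most one nonzero entry per cell. In particular, $D$ is 1-Lipschitz.

**Lemma 4** *In the colorable case, $W$ has an orthogonal basis of simple vectors, each with $dn$ nonzero entries. In the uncolorable case there is a constant $C_0\ge1$ such that, for every $f$,*
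$$\|f\|^2\le C_0\big(D(f)^2+\|f-\Pi f\|^2\big). \tag{7}$$

*Proof* Let $\chi$ be a proper coloring with values in $\mathbb Z_3$. For each row $(\sigma_v)$ of a Hadamard matrix of order $n$ and each $\tau\in\mathbb Z_3$, put $y_v=\sigma_ve_{\chi(v)+\tau}$. These $3n$ vectors are orthogonal and have squared norm $n$. Inspection of the four kinds of cells shows that their images are simple. (Hiding a coloring by permuting its colors is the device of Goldreich, Micali, and Wigderson 1991.)

In the uncolorable case, let $\|y\|=1$ and $\delta=D(\Phi y)$. Obtain $y'$ by keeping an entry of largest absolute value at each vertex, and write $y'_v=\alpha_v\sigma_ve_{\chi(v)}$ with $\alpha_v\ge0$ and $\sigma_v=\pm1$. The cells of the first kind give $\|y-y'\|\le\delta$. Hence $D(\Phi y')\le C\delta$.

Each cell of the third kind contributes $(\alpha_v-\alpha_w)^2/4$ to $D(\Phi y')^2$. By expansion, replacing every $\alpha_v$ by $\bar\alpha$ gives a vector $y''$ with $\|y-y''\|\le C\delta$. Hence $D(\Phi y'')\le C\delta$ and $\|y''\|\ge1-C\delta$.

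Every edge that is monochromatic under $\chi$ contributes $\bar\alpha^2$ to $D(\Phi y'')^2$. So $D(\Phi y'')^2\ge cn\bar\alpha^2=c\|y''\|^2$. These inequalities force $\delta\ge c$.

We have shown that $\|\Pi f\|\le C\,D(\Pi f)\le C(D(f)+\|f-\Pi f\|)$ for every $f$. This implies (7). Q.E.D.

We now pass to the tensor power $\mathbf\Pi=\Pi^{\otimes k}$, the projector onto $W^{\otimes k}$. A coordinate is a pair $(\mathbf u,\mathbf a)$, where $\mathbf u$ is a $k$-tuple of cells and $\mathbf a\in\{1,2,3,4\}^k$. The $4^k$ coordinates with a given $\mathbf u$ form a cell of the power. Let $\Pi_j$ act by $\Pi$ in position $j$, and put $\Omega=\sum_j(I-\Pi_j)$. The eigenvalues of $\Omega$ lie in $\{0,\dots,k\}$, and its kernel is $W^{\otimes k}$. Below, "large $k$" does not depend on $G$.

Bhattiprolu, Guruswami, Lee, and Ren (2025) use tensor powers to amplify the support sizes of vectors in a subspace. We need a statement that also covers vectors only weakly correlated with the subspace. For this we approximate the projector by a polynomial, an idea used by Arad, Kitaev, Landau, and Vazirani (2013). Polynomials of the required kind go back to Kahn, Linial, and Samorodnitsky (1996).

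**Lemma 5** *For every $\theta>0$ there is $\gamma>0$ such that, for large $k$, some polynomial $\Psi$ in $\Omega$ has these properties: $\mathbf\Pi\Psi=\mathbf\Pi$, $\|\Psi\|_{op}\le1$, and $\|\Psi-\mathbf\Pi\|_{op}\le e^{-\gamma k}$. Its nonzero entries link each cell to at most $e^{\theta k}$ cells, and each coordinate to at most $e^{\theta k}$ coordinates.*

*Proof* Choose $0<\vartheta<1/2$ with $(4e\Delta/\vartheta)^\vartheta\le e^\theta$. Then choose $0<\zeta<\vartheta/3$ with $\zeta\log(e/\zeta)<\vartheta\sqrt\zeta$. Put $b=\lceil\zeta k\rceil$ and $h=\lfloor\vartheta k/2\rfloor$. With $T_h$ the Chebyshev polynomial, define
$$p(x)=\prod_{i=1}^b\Big(1-\frac xi\Big)\cdot T_h\Big(\frac{k+b-2x}{k-b}\Big)\Big/T_h\Big(\frac{k+b}{k-b}\Big).$$
Then $p(0)=1$, and $p$ vanishes at $1,\dots,b$.

For integers $b<x\le k$, the product has absolute value $\binom{x-1}{b}\le(ek/b)^b$. The numerator is at most 1 in absolute value, and the denominator is at least $\frac12e^{2h\sqrt\zeta}$. Hence $|p(x)|\le e^{-\gamma k}$ for a suitable $\gamma>0$ and large $k$. Put $\Psi=p(\Omega)$.

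The degree of $p$ is at most $\vartheta k$. So $\Psi$ is a linear combination of products of at most $\vartheta k$ distinct $\Pi_j$. Both numbers of links are therefore at most
$$\sum_{i\le\vartheta k}\binom ki(4\Delta)^i\le(4e\Delta/\vartheta)^{\vartheta k}\le e^{\theta k}.$$
Q.E.D.

**Lemma 6** *There is a constant $0<c_1\le1$ such that, in the uncolorable case and for large $k$, the following holds with $\Lambda=e^{c_1k}$. If $g$ has at most $\Lambda$ nonzero entries in each cell, then $\|\mathbf\Pi g\|\le\|g\|/\Lambda$.*

*Proof* Apply Lemma 5 with $\theta=1/(4C_0)$, and take a rational $0<c_1\le\min\{\theta,\gamma/2\}$. Suppose that $\|g\|=1$ and $\|\mathbf\Pi g\|>1/\Lambda$. Put $h=\Psi g/\|\Psi g\|$.

Each cell of $h$ has at most $e^{\theta k}\cdot\Lambda\cdot e^{\theta k}\le e^{3\theta k}$ nonzero entries. Also $\|\Psi g\|\ge\|\mathbf\Pi g\|$, so $\|h-\mathbf\Pi h\|\le e^{-\gamma k/2}$. Hence $h^\top\Omega h\le ke^{-\gamma k}$.

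Draw $(\mathbf u,\mathbf a)$ with probability $h_{\mathbf u\mathbf a}^2$. Write $\mathrm{Ent}$ for Shannon entropy, and $\mathbf a_{-j}$ for $\mathbf a$ without $a_j$. The chain rule gives
$$\sum_j\mathrm{Ent}(a_j\mid\mathbf u,\mathbf a_{-j})\le\mathrm{Ent}(\mathbf a\mid\mathbf u)\le3\theta k .$$

Fix $j$, and apply (7) to each vector obtained from $h$ by fixing $(u_i,a_i)$ for all $i\ne j$. The terms $D^2$ add up to
$$\mathbb E\big[1-\max_a\Pr(a_j=a\mid\mathbf u,\mathbf a_{-j})\big].$$
This is at most $\mathrm{Ent}(a_j\mid\mathbf u,\mathbf a_{-j})$, because the entropy of a distribution is at least one minus its largest probability. The other terms add up to $\|h-\Pi_jh\|^2$. Summing over $j$ gives
$$k\le C_0\big(3\theta k+ke^{-\gamma k}\big),$$
which is false for large $k$. Q.E.D.

**Lemma 7** *In the uncolorable case, for large $k$ and any $s>0$, suppose that $\|x\|^2\le s$, that every cell of $x$ has norm at most 1, that $\|y\|_\infty\le1$, and that $\|y\|_1\le s$. Then $|x^\top\mathbf\Pi y|\le Ce^{-ck}s$.*

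*Proof* Let $y_0$ consist of the entries of $y$ of absolute value at most $\Lambda^{-1/2}$. Then $\|y_0\|^2\le s\Lambda^{-1/2}$, and at most $s\Lambda^{1/2}$ entries remain.

Let $y_1$ consist of the remaining entries in cells containing at most $\Lambda$ of them. By Lemma 6, $\|\mathbf\Pi y_1\|\le\sqrt s/\Lambda$.

The rest, $y_2$, occupies at most $s\Lambda^{-1/2}$ cells. Apply Lemma 5 with $\theta=c_1/4$. Then $\Psi y_2$ occupies at most $s\Lambda^{-1/4}$ cells, on which $x$ has norm at most $\sqrt s\,\Lambda^{-1/8}$. Altogether,
$$|x^\top\mathbf\Pi y|\le s\big(\Lambda^{-1/4}+\Lambda^{-1}+\Lambda^{-1/8}+e^{-\gamma k}\big).$$
Q.E.D.

## 7. Construction of the Similarity Matrices

We now prove Theorem 4. Combining a subspace with an embedding of each cell follows Briët, Regev, and Saket (2015).

Put $q=4^k$, $r=(3n)^k$, and $m=4r$. Let $E_1,E_2$ be matrices with $q$ columns, entries $0,\pm1$, zero column sums, and $E_1^\top E_1=E_2^\top E_2=\kappa I$. Let $\mathbf E_i$ apply $E_i$ to every cell. The units are the rows of $\mathbf E_1$ together with the rows of $\mathbf E_2$, and
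$$A=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad M=\mathbf E_1\mathbf\Pi\,\mathbf E_2^\top .$$
This matrix has zero row sums, and $\|A\|^2=2\kappa^2r$. For both choices of $E_1,E_2$ below, it is computable in time $n^{O(k)}$.

**The colorable case.** Tensor products of the basis vectors in Lemma 4 give simple vectors $g_1,\dots,g_r$, each with $s_0=(dn)^k$ nonzero entries, such that
$$\mathbf\Pi=s_0^{-1}\sum_tg_tg_t^\top .$$
The vectors $\mathbf E_1g_t$ and $\mathbf E_2g_t$ have entries $0,\pm1$. Let $P_\pm$ and $Q_\pm$ be the sets on which they equal $\pm1$. Each of these sets has $\kappa s_0/2$ members. The contribution of $g_t$ to $A$ is
$$s_0^{-1}\big(R^{P_+\cup Q_+}+R^{P_-\cup Q_-}-R^{P_+\cup Q_-}-R^{P_-\cup Q_+}\big).$$
So $A$ is exactly a sum of $m$ clusters. By (1), each has factor variance at most $\kappa^2$. The inflation is therefore at most $4r\kappa^2/\|A\|^2=2$.

**The matrix $A_1$ in the uncolorable case.** Let $E_1$ consist of the rows of a Hadamard matrix $H$ of order $q$ and their negatives. Let $E_2$ consist of $q$ copies of each row of $I$ and of $-I$. Here $\kappa=2q$.

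For a cluster $S$ with parts $S_1,S_2$ on the two sides, put
$$x=\mathbf E_1^\top1_{S_1}/q,\qquad y=\mathbf E_2^\top1_{S_2}/q,\qquad s=|S|/q .$$
Each cell of $x$ has the form $H^\top z/q$ with $z\in\{0,\pm1\}^q$. Its squared norm is $\|z\|^2/q\le1$, and summing over cells gives $\|x\|^2\le s$. Also $\|y\|_\infty\le1$ and $\|y\|_1\le s$. By Lemma 7,
$$|(A_1,R^S)|=2q^2|x^\top\mathbf\Pi y|\le C\kappa e^{-ck}|S| .$$

Since the row sums vanish, the left side is unchanged when $S$ is replaced by its complement. By (1), $\|\tilde R^S\|\ge\frac12\min\{|S|,N-|S|\}$ for $|S|\ge2$. Every cluster therefore has share at most $Ce^{-ck}/m$.

**The matrix $A_2$ in the uncolorable case.** Put $L=\lfloor c_1k/2\rfloor$, so that $4^L\le\Lambda$. Index the columns by the field $\mathbb F_q$. For $\ell=1,\dots,L$, put $p_\ell=4^{-\ell}$, and fix a map $\psi_\ell:\mathbb F_q\to\{0,\pm1\}$ that takes each nonzero value $p_\ell q/2$ times.

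For each polynomial $\omega$ of degree at most 3 over $\mathbb F_q$, take $1/p_\ell$ copies of the row $(\psi_\ell(\omega(a)))_a$. These are the rows of *level* $\ell$. Let $E=E_1=E_2$ consist of the rows of all levels. In a random row of a given level, the entries are 4-wise independent with mean zero. Hence $E$ has the required properties, with $\kappa=Lq^4$.

We claim that, for every set $S$ of rows of $\mathbf E$,
$$\|\mathbf\Pi\,\mathbf E^\top1_S\|\le C\sqrt{\kappa|S|/L}. \tag{8}$$
It is enough to bound $1_S^\top\mathbf Ef$ for unit vectors $f\in W^{\otimes k}$.

Let $f'$ consist of the entries with $f_{\mathbf u\mathbf a}^2>\|f_{\mathbf u}\|^2/\Lambda$, and put $f''=f-f'$. There are at most $\Lambda$ such entries per cell. By Lemma 6,
$$\|f'\|^2=f^\top\mathbf\Pi f'\le\|f'\|/\Lambda .$$
So $f'$ contributes at most $\sqrt{\kappa|S|}/\Lambda$, which is within the bound (8).

Now fix a cell $\mathbf u$. Put $\alpha=\|f_{\mathbf u}\|$, and suppose that $S$ contains $\sigma q^4>0$ of the rows belonging to this cell. Let $Y$ be the entry of $Ef''_{\mathbf u}$ in a random row of level $\ell$, and write $p=p_\ell$. Then
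$$\mathbb EY^2\le p\alpha^2,\qquad \mathbb EY^4\le3p^2\alpha^4+p\alpha^4/\Lambda\le4p^2\alpha^4 .$$
The level has $q^4/p$ rows, and $S$ contains at most a fraction $\sigma p$ of them. By Hölder's inequality, their contribution is at most
$$\frac{q^4}{p}\min\big\{\sqrt p\,\alpha,\ (\sigma p)^{3/4}\sqrt{2p}\,\alpha\big\}
=q^4\alpha\sqrt\sigma\,\min\big\{(\sigma p)^{-1/2},\ \sqrt2\,(\sigma p)^{1/4}\big\}.$$
The last minimum decays geometrically on both sides of $p=1/\sigma$. Its sum over all levels is thus bounded by a constant, and the cell contributes at most $Cq^4\alpha\sqrt\sigma$. Summing over cells by the Cauchy–Schwarz inequality gives $Cq^2\sqrt{|S|}=C\sqrt{\kappa|S|/L}$. This proves (8).

For a block $P,Q$, the sum $1_P^\top A_21_Q$ consists of two scalar products of vectors of the kind bounded in (8). Hence $\beta(A_2)\le C\kappa/L$. By Lemma 2, every factor has share at most $C/(L^2r)\le C/(k^2m)$. This completes the proof of Theorem 4. Q.E.D.

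## Conclusion

Positive weights and additive factor shares are the two properties that make an additive clustering easy to interpret. Under the stated assumptions, each of them forces an efficient algorithm to use many more clusters than the data require, even when the model fits. In this sense the negative weights in Mirkin's convergence proof are needed by every efficient method. Additive shares can be kept at moderate cost by admitting blocks. The number of factors then grows by $O(\log^2m)$, and the exponent is optimal.

The results have three limits. Theorem 2 rests on an average-case hypothesis, and its matrices are nearly, rather than exactly, representable. Theorem 3 concerns representations with both signs, and it does not apply to solutions of unbounded inflation, which Mirkin's reweighting method QFA-2 may produce. Theorem 1 guarantees the quality of the fit, but not recovery of the clusters that generated the data.
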